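# A short convergence proof for the hybrid ergodic-splitting method for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of T. N. Hai's convergence theorem for the hybrid ergodic-splitting method in $\mathbb{R}^m$. The theorem concerns a solvable equilibrium problem whose bifunction is pseudo-monotone, concave in its first variable, and the sum of two $\tau$-Hölder equilibrium bifunctions that are convex in their second variable. It states that the weighted averages of the iterates converge to a solution when the step sizes satisfy $\sum\lambda_n=\infty$ and $\sum\lambda_n^{2/(2-\tau)}<\infty$. Our proof uses one monotone quantity: the squared distance from the average to a solution, plus a variance term that does not depend on the solution. A single cluster point then suffices. We also show that pseudo-monotonicity can be omitted when the other assumptions are kept.

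**Keywords** Equilibrium problem · splitting method · ergodic convergence · variance identity

**Mathematics Subject Classification** 65K10 · 65K15 · 90C25 · 90C33

## 1 Introduction

Fix a nonempty closed convex set $C\subset\mathbb{R}^m$ and two equilibrium bifunctions $f_1,f_2:C\times C\to\mathbb{R}$, that is, functions with $f_i(x,x)=0$ for every $x\in C$. Put $f=f_1+f_2$. We write $S$ for the solution set of the problem

$$\text{find } p\in C \text{ such that } f(p,x)\ge 0\quad\forall x\in C. \tag*{$EP(f,C)$}$$

The choice $f(x,y)=g(y)-g(x)$ gives the minimization of $g$ over $C$, and $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality.

A basic method for $EP(f,C)$ obtains the next iterate by minimizing $f(x^n,\cdot)$ plus a quadratic penalty. Its iterates can fail to converge even for monotone problems, and one remedy is to average them. Bruck [2] did this for variational inequalities, and Anh, Hai and Tuan [1] for equilibrium problems. Passty [9] and Moudafi [7] combined averaging with splitting, in which the two summands are handled one at a time. Hai [5] proposed the splitting method recalled below as Algorithm 1 and proved that its averages converge, under Assumption 1 and the step-size conditions (7). Related methods appear in [6, 8].

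The proof in [5] starts from subdifferential calculus, bounds the length of each half-step, and deduces a one-step inequality. It then shows that cluster points of the averages are solutions. To obtain convergence, it projects the iterates onto $S$, proves that the projections form a Cauchy sequence, and identifies their limit.

The shortest earlier route known to us replaces this last part by Passty's lemma [9], as is done for a related algorithm in [8]. In $\mathbb{R}^m$, for weights with divergent sum, the lemma says that the averages converge if $S$ is nonempty, contains all their cluster points, and $\lim\|x^n-p\|$ exists for every $p\in S$. Written out in full, this route establishes those limits, transfers them to the averages by the Toeplitz theorem on weighted means, and compares two cluster points.

Our proof shortens both halves of the argument.

- The one-step inequality is reduced to a single scalar bound. No subgradients or estimates of the half-steps are needed.
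- Convergence is read off from a monotone sequence attached to the averages themselves. We use no projection onto $S$, no property of $S$ such as convexity, no Toeplitz theorem and no second cluster point.

The saving is large compared with [5] and smaller compared with the route through Passty's lemma. That lemma also gives weak convergence in Hilbert spaces, whereas our last step uses the finite dimension assumed in [5].

Several ingredients are borrowed. Lemma 1 is the classical three-point inequality [3]. Lemma 2 is Hai's one-step inequality with a shorter proof; absorbing the errors into the negative squares is a standard device, used with exponent $\tau=1$ in [8]. Adding the tail of the error series to a squared distance is also standard [10, Corollary 19]. Step 1 of our main proof is the averaging argument of [5], which is in the spirit of [2]. Averaged squared distances are familiar from the theory of barycenters and asymptotic centers. The part we have not seen elsewhere is their use in Steps 2 and 3, where the cluster point is selected by the lower limit of the variance.

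Section 2 contains the definitions and two elementary facts. Section 3 states the algorithm and proves the theorem. None of the proofs relies on a result from the references.

## 2 Preliminaries

Let $A$ be a symmetric positive definite $m\times m$ matrix. **From now on $\|\cdot\|$ denotes the norm $\|x\|=\sqrt{\langle Ax,x\rangle}$.**

**Definition 1** The bifunction $f$ is *pseudo-monotone* if, for all $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Definition 2** Let $\tau\in(0,1]$. A bifunction $g:C\times C\to\mathbb{R}$ is *$\tau$-Hölder continuous* with constant $Q>0$ if

$$|g(x,y)-g(x',y')|\le Q\big(\|x-x'\|^\tau+\|y-y'\|^\tau\big)\quad\forall x,x',y,y'\in C.$$

All norms in finite dimension are equivalent. Up to the value of $Q$, this is therefore the usual Hölder continuity on $C\times C$ required in [5].

We shall use the *variance identity* twice. If $\bar v=\sum_k\mu_kv_k$ is a convex combination of finitely many points, then

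$$\sum_k\mu_k\|v_k-x\|^2=\|\bar v-x\|^2+\sum_k\mu_k\|v_k-\bar v\|^2\quad\forall x\in\mathbb{R}^m. \tag{1}$$

To check it, expand the square of $v_k-x=(v_k-\bar v)+(\bar v-x)$. The cross terms cancel because $\sum_k\mu_k(v_k-\bar v)=0$.

**Lemma 1** (See [3]) *Let $g:C\to\mathbb{R}$ be convex, let $a\in\mathbb{R}^m$, and let $b$ minimize $h(t)=g(t)+\|t-a\|^2$ over $C$. Then*

$$h(b)+\|x-b\|^2\le h(x)\quad\forall x\in C.$$

*Proof* For $s\in(0,1)$, the convexity of $g$ and identity (1) for two points give

$$h(b)\le h\big((1-s)b+sx\big)\le(1-s)h(b)+sh(x)-s(1-s)\|x-b\|^2.$$

Hence $h(b)+(1-s)\|x-b\|^2\le h(x)$. Let $s\to0$. $\square$

## 3 The algorithm and a short proof of its convergence

The hypotheses and the algorithm are those of [5].

**Assumption 1**

(a) $f$ is pseudo-monotone;

(b) $f(\cdot,y)$ is concave for every $y\in C$;

(c) $f_1$ and $f_2$ are $\tau$-Hölder continuous, with a common constant denoted by $Q$;

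(d) $f_1(x,\cdot)$ and $f_2(x,\cdot)$ are convex for every $x\in C$;

(e) $S\neq\emptyset$.

**Algorithm 1** Fix positive step sizes $\lambda_n$ and a point $x^1\in C$, and write $\Lambda_n=\sum_{k=1}^n\lambda_k$. For $n=1,2,\dots$ compute

$$
\begin{aligned}
y^n&=\operatorname{argmin}\big\{\lambda_nf_1(x^n,t)+\tfrac12\|t-x^n\|^2:\ t\in C\big\},\\
x^{n+1}&=\operatorname{argmin}\big\{\lambda_nf_2(y^n,t)+\tfrac12\|t-y^n\|^2:\ t\in C\big\},\\
z^n&=\frac1{\Lambda_n}\sum_{k=1}^n\lambda_kx^k.
\end{aligned}
$$

Since $f_i(a,a)=0$, condition (c) gives

$$-f_i(a,t)\le Q\|t-a\|^\tau\quad\forall a,t\in C,\ i=1,2. \tag{2}$$

Both objective functions are thus coercive. They are also continuous and strictly convex, so each has exactly one minimizer on $C$.

**Lemma 2** *Suppose that (c) and (d) hold, and put $\varepsilon_n=(6Q\lambda_n)^{2/(2-\tau)}$. Then*

$$\|x^{n+1}-x\|^2\le\|x^n-x\|^2+2\lambda_nf(x^n,x)+\varepsilon_n\quad\forall x\in C,\ n\ge1. \tag{3}$$

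*Proof* Apply Lemma 1 to the two subproblems, with the objective functions doubled:

$$2\lambda_nf_1(x^n,y^n)+\|y^n-x^n\|^2+\|x-y^n\|^2\le2\lambda_nf_1(x^n,x)+\|x-x^n\|^2, \tag{4}$$

$$2\lambda_nf_2(y^n,x^{n+1})+\|x^{n+1}-y^n\|^2+\|x-x^{n+1}\|^2\le2\lambda_nf_2(y^n,x)+\|x-y^n\|^2. \tag{5}$$

Let $r=\max\{\|y^n-x^n\|,\|x^{n+1}-y^n\|\}$. By (2) and (c), each of the three numbers

$$-f_1(x^n,y^n),\qquad-f_2(y^n,x^{n+1}),\qquad f_2(y^n,x)-f_2(x^n,x)$$

is at most $Qr^\tau$. The sum of (4) and (5) therefore yields

$$\|x^{n+1}-x\|^2-\|x^n-x\|^2-2\lambda_nf(x^n,x)\le6Q\lambda_nr^\tau-r^2. \tag{6}$$

If $r^{2-\tau}\ge6Q\lambda_n$, the right-hand side is nonpositive. Otherwise it is at most $6Q\lambda_n(6Q\lambda_n)^{\tau/(2-\tau)}=\varepsilon_n$. $\square$

We can now prove the main theorem of [5].

**Theorem 1** *Let Assumption 1 hold, and let*

$$\sum_{n=1}^\infty\lambda_n=\infty,\qquad\sum_{n=1}^\infty\lambda_n^{\frac2{2-\tau}}<\infty. \tag{7}$$

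*Then the averages $z^n$ of Algorithm 1 converge to a solution of $EP(f,C)$.*

*Proof* By (7), the nonnegative quantity $\varphi_n(x)=\|x^n-x\|^2+\sum_{k\ge n}\varepsilon_k$ is finite. In this notation (3) reads

$$\varphi_{n+1}(x)\le\varphi_n(x)+2\lambda_nf(x^n,x)\quad\forall x\in C. \tag{8}$$

**Step 1.** *Every cluster point of $\{z^n\}$ lies in $S$.*

*Proof of Step 1.* Fix $x\in C$. Summing (8) and using the concavity of $f(\cdot,x)$, we get

$$0\le\varphi_{n+1}(x)\le\varphi_1(x)+2\sum_{k=1}^n\lambda_kf(x^k,x)\le\varphi_1(x)+2\Lambda_nf(z^n,x).$$

Thus $f(z^n,x)\ge-\varphi_1(x)/(2\Lambda_n)$, and this lower bound tends to $0$. A cluster point $p$ belongs to $C$, and the continuity of $f$ gives $f(p,x)\ge0$.

**Step 2.** *Put $V_n=\Lambda_n^{-1}\sum_{k=1}^n\lambda_k\varphi_k(z^n)\ge0$. For every $p\in S$, the sequence $\|z^n-p\|^2+V_n$ is nonincreasing.*

*Proof of Step 2.* By the variance identity (1),

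$$\|z^n-p\|^2+V_n=\frac1{\Lambda_n}\sum_{k=1}^n\lambda_k\varphi_k(p).$$

Pseudo-monotonicity gives $f(x^k,p)\le0$, so $\{\varphi_k(p)\}$ is nonincreasing by (8). Its weighted means are then nonincreasing too, because each new term is at most the mean of the preceding ones.

**Step 3.** *The sequence $\{z^n\}$ converges to a point of $S$.*

*Proof of Step 3.* Since $S\ne\emptyset$, Step 2 shows that $\{z^n\}$ and $\{V_n\}$ are bounded. Let $v=\liminf_nV_n$, and choose a subsequence along which $V_n\to v$ and $z^n$ converges to some point $p$. By Step 1, $p\in S$. The sequence $\|z^n-p\|^2+V_n$ is monotone by Step 2 and tends to $v$ along the subsequence, so the whole sequence tends to $v$. Consequently

$$\limsup_{n\to\infty}\|z^n-p\|^2=v-\liminf_{n\to\infty}V_n=0.\qquad\square$$

**Remark 1** Conditions (7) hold for $\lambda_n=n^{-\alpha}$ whenever $1-\tau/2<\alpha\le1$.

**Remark 2** In our copy of [5], the statement of Theorem 1 has a misprinted exponent and shows $x^n$ in place of $z^n$. The exponent in (7) is the one given in Remark 1 and Corollary 1 of [5], and the proof there concerns the averages.

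For $x^n$ the assertion is false, as the standard rotation example shows (compare [8]). Take $A=I$, let $C$ be the closed unit disc in $\mathbb{R}^2$, and let $J$ be the rotation by $\pi/2$. Put $f_1(x,y)=\langle Jx,y\rangle$ and $f_2=0$. Assumption 1 holds with $\tau=1$. Moreover $S=\{0\}$, since $f(0,\cdot)=0$ and $f(p,-Jp)=-\|p\|^2$. The iterate $x^{n+1}$ is the point of $C$ nearest to $x^n-\lambda_nJx^n$, a vector of norm $\sqrt{1+\lambda_n^2}\,\|x^n\|$. If $\|x^1\|=1$, then $\|x^n\|=1$ for all $n$, whatever the step sizes.

Pseudo-monotonicity entered the proof only through the inequality $f(x,p)\le0$ for $x\in C$ and $p\in S$. Minty's classical argument along a segment derives this inequality from the other hypotheses; see [4, Section 3] for relations of this kind.

**Corollary 1** *If conditions (b)–(e) of Assumption 1 and (7) hold, then the averages $z^n$ of Algorithm 1 converge to a solution of $EP(f,C)$.*

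*Proof* Let $p\in S$, $x\in C$, $s\in(0,1)$ and $x_s=(1-s)p+sx$. By (b),

$$0=f(x_s,x_s)\ge(1-s)f(p,x_s)+sf(x,x_s)\ge sf(x,x_s).$$

So $f(x,x_s)\le0$, and letting $s\to0$ gives $f(x,p)\le0$. The proof of Theorem 1 now applies. $\square$

The corollary covers more problems than the theorem. On $C=[-1,1]$, the bifunctions $f_1(x,y)=y(y-x)$ and $f_2=0$ satisfy (b)–(e), with $0\in S$. They violate (a), because $f(1,-1)=f(-1,1)=2$.

## 4 Conclusion

We have reproved Hai's theorem in $\mathbb{R}^m$ under its original hypotheses, for every Hölder exponent $\tau\in(0,1]$ and every symmetric positive definite matrix $A$. The variance identity does the geometric work twice: for two points it leads to the one-step inequality, and for the first $n$ iterates it produces the monotone sequence $\|z^n-p\|^2+V_n$. A cluster point taken where $V_n$ approaches its lower limit is then the limit of the averages. Under the remaining hypotheses, the same proof works without pseudo-monotonicity.
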